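\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\newcommand{\I}{\mathcal{I}}
\newcommand{\Trips}{\mathcal{IJ}}
\newcommand{\Moves}{\widetilde{\mathcal{IJ}}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Kexp}{\mathcal{K}_{\exp}}
\newcommand{\FP}{\ensuremath{\mathsf{FP}_1}}
\newcommand{\CP}{\ensuremath{\mathsf{CP}_1}}
\newcommand{\runin}[1]{\medskip\underline{\emph{#1:}}}

\title{\bf A Short Proof of the Conic Reformulation for Pricing,
Repositioning, and En-Route Time in Ride-Hailing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ride-hailing platform keeps cars idle so that the drive to the next rider
is short. Including this effect in a fluid model of pricing and repositioning
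makes the model nonconvex. Kleywegt and Shao (2021) found a conic relaxation
of such a model, and their main theorem states that every optimal solution of
the relaxation yields an optimal solution of the model. Their proof has six
lemmas. It differentiates the revenue along several perturbations, and it
depends on an ordering of the optimal acceptance probabilities. We prove the
full theorem with two short lemmas, using no derivatives, no duality, and no
such ordering. The main observation is that the relaxed demand constraints of
the en-route time classes are nested convex cones, so that a fraction of a
slow class can be added to a faster class without any loss of revenue.
\end{abstract}

\section{Introduction}

The time of a ride-hailing fleet is divided among carrying riders, moving
empty between zones, driving to pickups, and waiting. In the fluid model of
\citet{KS21}, linear conservation laws connect these activities, together
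with two nonlinear equations:
\begin{enumerate}
\item The \emph{pickup equation} gives the distribution of en-route time in
a zone as a function of the mass of idle cars there.
\item The \emph{demand equation} gives the flow of rides in each en-route
time class as a function of the price and of the share of requests that fall
in the class.
\end{enumerate}

\subsection{Relaxing the Trade-off between En-Route Time and Idle Time}

If both equations are weakened to inequalities, and revenue replaces price
as a variable, the problem becomes convex. The relaxed platform has two
powers that the original one lacks. It can turn away riders who are willing
to pay, and it can put a request in a slower class than the idle cars
warrant. Theorem~3.1 of \citet{KS21} says that neither power is used at an
optimum. It is this result that makes their model tractable.

\subsection{A New Proof of Exactness}

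We give one lemma for each equation.

For the demand equation, a platform that serves some riders in a class and
turns others away should raise its price. A platform that serves none of the
riders in a class should divert a few cars to them at a very high price.

For the pickup equation, we describe a class by three numbers: its share of
requests, its flow of rides, and its revenue rate. The admissible triples
form a convex cone, and a faster class has a larger cone. If a class has room
for more requests, we can therefore add to it a fraction of the triple of the
next slower class. Rides and revenue are conserved, and some en-route cars
become idle. An optimal solution, however, has no cars to spare.

Beyond elementary properties of the exponential function, the proof uses only
the convexity of the exponential cone.

\subsection{Related Literature}

\runin{En-Route Time and Fluid Models}
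The dependence of pickup times on the density of idle cars was studied by
\citet{Arnott96} and \citet{CKW17}. Convex relaxations of network models of
vehicle sharing were developed by \citet{BDLY19} and \citet{BFL22}. Lemma~2
of the former restores a relaxed constraint by moving idle cars between
zones, a step that also occurs in one case below.

\runin{Pricing under Logit Demand}
Logit revenue is concave in the market shares; see \citet{DKT09} and
\citet{LH11}. \citet{SK20} expressed this through exponential cones. The
convexity that we use is this known fact.

\runin{The Original Proof}
The closest work, and the only earlier proof of the theorem known to us, is
Appendix~A.1 of \citet{KS21}. We keep its plan of showing that the relaxed
constraints are tight at an optimum. Several moves also come from there:
raising a revenue variable, enlarging the last class, relocating unused idle
cars, and shifting riders to a faster class while parking the cars saved.
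Their proof of Theorem~3.2, for a model without en-route time, scales a
solution down and adds a small circulation. We borrow that idea too, and
avoid its infinite-slope estimate by fixing the price first.

The main difference is in the exchange between classes. Their Lemma~A.4
shifts shares while the rides stay fixed, and the sign of the resulting
derivative depends on an ordering of the acceptance probabilities. Their
Lemma~A.6 obtains that ordering from a second derivative computation, which
shifts rides while the shares stay fixed. Both need the positivity supplied
by a third perturbation, in their Lemma~A.5. We shift shares, rides, and
revenue in the same proportion. There is then no change in revenue to
compute, and the ordering is not needed.

\section{Model}\label{sec:model}

This section gives the data of the fluid model. The notation is that of
\citet{KS21}, without the bars on the fluid variables.

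\runin{Network Primitives}
There is a finite set $\I$ of zones. Rides are requested on a nonempty set
$\Trips \subseteq \I \times \I$ of pairs, with rates $\lambda_{ij} > 0$ and
mean durations $1/\mu_{ij} > 0$. Empty cars move on a set $\Moves$ of arcs,
with mean durations $1/\widetilde\mu_{ij} > 0$, and can reach any zone from
any other along these arcs. We call $i$ an \emph{origin} if
$(i,j) \in \Trips$ for some $j$.

\runin{En-Route Time Classes}
Zone $i$ has classes $k = 1, \dots, K_i$, where $K_i \geq 1$. Class $k$ has
pickup radius $\delta_k$ and mean en-route time $1/\nu_k$, with
\[
0 < \delta_1 < \delta_2 < \cdots, \qquad 0 < 1/\nu_1 < 1/\nu_2 < \cdots .
\]
The probability that a request in zone $i$ has class at most $k$ when the
idle mass is $a$, and the probability that a class $k$ ride from $i$ to $j$
is accepted at price $x \in \mathbb{R}$, are respectively
\[
G_{ik}(a) = 1 - \exp\left(-\frac{\omega \delta_k^2 a}{\sigma_i}\right),
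\qquad
P_{ijk}(x) = \frac{1}{1 + \exp(\beta_{ij} x - \alpha_{ijk})} .
\]
Here $\omega, \sigma_i, \beta_{ij} > 0$ and
$\alpha_{ij1} \geq \cdots \geq \alpha_{ijK_i}$. On $[0,\infty)$, the function
$G_{ik}$ is concave and strictly increasing, with $G_{ik}(0) = 0$ and
$G_{ik} \leq G_{i,k+1}$. The function $P_{ijk}$ is continuous and positive,
with $P_{ij,k+1} \leq P_{ijk}$.

\runin{Costs}
A ride costs $\phi_{ijk}$, where
$\phi_{ij1} \leq \cdots \leq \phi_{ijK_i}$. We write $c_{ij}$ for the cost per
unit time of a car that is repositioning from $i$ to $j$. These coefficients
may be any real numbers.

\runin{State Space}
Let $a_i$, $d_{ijk}$, $e_{ij}$, and $f_{ij}$ be the fractions of the fleet
that are idle, en-route, repositioning, and on-trip. Throughout, an index
$(i,j,k)$ has $(i,j) \in \Trips$ and $1 \leq k \leq K_i$, and an index $(i,k)$
has $i \in \I$ and $1 \leq k \leq K_i$. Let $\mathcal{S}$ be the polytope of
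all $(a,d,e,f) \geq 0$ with
\begin{subequations}
\begin{align}
& \sum_{k} \nu_k d_{ijk} = \mu_{ij} f_{ij}
  && (i,j) \in \Trips, \label{eq:deliver} \\
& \sum_{j : (j,i) \in \Moves} \widetilde\mu_{ji} e_{ji}
  + \sum_{j : (j,i) \in \Trips} \mu_{ji} f_{ji}
  = \sum_{j : (i,j) \in \Moves} \widetilde\mu_{ij} e_{ij}
  + \sum_{j : (i,j) \in \Trips} \mu_{ij} f_{ij}
  && i \in \I, \label{eq:balance} \\
& \sum_{i \in \I} a_i + \sum_{(i,j) \in \Moves} e_{ij}
  + \sum_{(i,j) \in \Trips} \Big( f_{ij} + \sum_k d_{ijk} \Big) = 1 .
  \label{eq:fleet}
\end{align}
\end{subequations}

\section{Fluid-based Optimization Problems}

We now state the two problems of \citet{KS21} and the theorem that relates
them.

\runin{Fluid Problem}
With prices $x$, acceptance probabilities $p$, and class shares $q$, problem
\FP{} is
\begin{subequations}
\begin{align}
\max_{a,d,e,f,x,p,q} \quad
& \sum_{i,j,k} \nu_k d_{ijk} (x_{ijk} - \phi_{ijk})
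  - \sum_{(i,j) \in \Moves} c_{ij} e_{ij} \nonumber \\
\text{s.t.} \quad
& q_{i1} + \cdots + q_{ik} = G_{ik}(a_i)
  && \text{for all } (i,k), \label{eq:pickup} \\
& p_{ijk} = P_{ijk}(x_{ijk}), \quad
  \nu_k d_{ijk} = \lambda_{ij} q_{ik} p_{ijk}
  && \text{for all } (i,j,k), \label{eq:demand} \\
& (a,d,e,f) \in \mathcal{S}. \nonumber
\end{align}
\end{subequations}

\runin{Conic Reformulation}
The exponential cone is the convex cone
\[
\Kexp = \{ w \in \mathbb{R}^3 : w_2 > 0,\ w_2 \exp(w_3/w_2) \leq w_1 \}
\cup \{ (w_1, 0, w_3) : w_1 \geq 0,\ w_3 \leq 0 \}.
\]
With $u_{ijk}$ in the role of $d_{ijk} x_{ijk}$, problem \CP{} is
\begin{subequations}
\begin{align}
\max_{a,d,e,f,u,q} \quad
& \sum_{i,j,k} \nu_k (u_{ijk} - \phi_{ijk} d_{ijk})
  - \sum_{(i,j) \in \Moves} c_{ij} e_{ij} \nonumber \\
\text{s.t.} \quad
& \big( 1 - q_{i1} - \cdots - q_{ik},\ 1,\
  -\omega \delta_k^2 a_i / \sigma_i \big) \in \Kexp ,
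  \label{eq:cpickup} \\
& \big( \lambda_{ij} q_{ik} - \nu_k d_{ijk},\ \nu_k d_{ijk},\
  \beta_{ij} \nu_k u_{ijk} - \alpha_{ijk} \nu_k d_{ijk} \big) \in \Kexp ,
  \label{eq:cdemand} \\
& (a,d,e,f) \in \mathcal{S}, \quad q \geq 0, \nonumber
\end{align}
\end{subequations}
where \eqref{eq:cpickup} is imposed for all $(i,k)$ and \eqref{eq:cdemand}
for all $(i,j,k)$.

\begin{theorem}[Kleywegt and Shao]\label{thm:main}
Given any optimal solution $(a,d,e,f,u,q)$ of \CP, put
\begin{equation}\label{eq:price}
x_{ijk} =
\begin{cases}
u_{ijk} / d_{ijk} & \text{if } d_{ijk} > 0, \\
0 & \text{if } d_{ijk} = 0,
\end{cases}
\qquad p_{ijk} = P_{ijk}(x_{ijk}).
\end{equation}
The point $(a,d,e,f,x,p,q)$ is optimal for \FP.
\end{theorem}

The proof is in Appendix~\ref{sec:proof}.

\begin{remark}
The assumptions in Section~\ref{sec:model} are those of \citet{KS21}, except
that we allow ties among $\alpha_{ij1}, \dots, \alpha_{ijK_i}$.
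\end{remark}

\begin{remark}
Since $p_{ijk} > 0$, the theorem asserts in particular that $d_{ijk} = 0$
forces $q_{ik} = 0$. The original proof does not fully address this point:
its Lemma~A.2 admits $d_{ijk} = u_{ijk} = 0$ with $q_{ik} > 0$, and its
Lemma~A.6 allows a pair $(i,j)$ to be entirely unserved. Our first lemma
covers it, by using the reachability assumption on $\Moves$.

That assumption cannot be dropped. Take two zones,
$\Trips = \{(1,1),(1,2)\}$, $\Moves = \varnothing$, one class, and zero costs.
Flow balance gives $d_{121} = 0$. In \FP{} this forces $q_{11} = 0$, so the
value is zero. In \CP{} a small flow on $(1,1)$ at price $1$ is feasible and
has positive value.
\end{remark}

\section{Extension: Dispatching Cars That Are Repositioning}

Section~6 of \citet{KS21} lets empty cars serve requests in the zone to which
they are heading. Its problems $\mathsf{FP}_3$ and $\mathsf{CP}_3$ arise from
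\FP{} and \CP{} when $a_i$ is replaced, in \eqref{eq:pickup} and
\eqref{eq:cpickup} only, by
\[
b_i = a_i + \sum_{j : (j,i) \in \Moves} \zeta_{ji} e_{ji},
\qquad \zeta_{ji} \in [0,1].
\]
The same argument gives their Theorem~6.1 in the following form.

\begin{theorem}\label{thm:ext}
Take an optimal solution of $\mathsf{CP}_3$. In each zone $i$ that is not an
origin, reset the shares so that $q_{i1} + \cdots + q_{ik} = G_{ik}(b_i)$ for
all $k$. Then \eqref{eq:price} gives an optimal solution of $\mathsf{FP}_3$.
\end{theorem}

The reset does nothing if every zone is an origin. We have added it because
empty cars may pass through a zone that has no requests, and $\mathsf{CP}_3$
does not then determine the shares of that zone.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We begin by rewriting the conic constraints. Constraint \eqref{eq:cpickup} is
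\begin{equation}\label{eq:cap}
q_{i1} + \cdots + q_{ik} \leq G_{ik}(a_i),
\end{equation}
and we call $(i,k)$ \emph{slack} if this inequality is strict. Since
$z \exp(\beta_{ij} r/z - \alpha_{ijk}) + z = z / P_{ijk}(r/z)$ for $z > 0$,
constraint \eqref{eq:cdemand} says that the triple
$t_{ijk} = (q_{ik},\, \nu_k d_{ijk},\, \nu_k u_{ijk})$ lies in
\begin{equation}\label{eq:cone}
\Cone_{ijk} =
\{ (s,z,r) : 0 < z \leq \lambda_{ij}\, s\, P_{ijk}(r/z) \}
\cup \{ (s,0,r) : s \geq 0,\ r \leq 0 \}.
\end{equation}
This set is a convex cone, because it is a linear preimage of $\Kexp$.
Moreover $\Cone_{ij,k+1} \subseteq \Cone_{ijk}$, because
$P_{ij,k+1} \leq P_{ijk}$.

A feasible point of \FP{} has $q \geq 0$, as
$0 \leq G_{i1} \leq G_{i2} \leq \cdots$. By \eqref{eq:cap} and
\eqref{eq:cone}, setting $u_{ijk} = d_{ijk} x_{ijk}$ turns it into a feasible
point of \CP{} with the same value. It is therefore enough to show that
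\eqref{eq:price} turns each optimal solution of \CP{} into a feasible point
of \FP{} with the same value. The first lemma gives the value and the demand
equation \eqref{eq:demand}.

\begin{lemma}\label{lem:demand}
Every optimal solution $y = (a,d,e,f,u,q)$ of \CP, with $x$ as in
\eqref{eq:price}, satisfies $u_{ijk} = d_{ijk} x_{ijk}$ and
$\nu_k d_{ijk} = \lambda_{ij} q_{ik} P_{ijk}(x_{ijk})$ for all $(i,j,k)$.
\end{lemma}

\begin{proof}
The variable $u_{ijk}$ has a positive objective coefficient and is
constrained only by $t_{ijk} \in \Cone_{ijk}$, so it is as large as
\eqref{eq:cone} permits. If $d_{ijk} > 0$, the claim follows from the
continuity of $P_{ijk}$. If $d_{ijk} = 0$, then $u_{ijk} = 0$, and it remains
to exclude $q_{ik} > 0$.

Consider the loop made of a class $k$ pickup, a trip from $i$ to $j$, and an
empty return along a simple path in $\Moves$ (with no arcs if $j = i$). Let
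$T$ be the sum of the mean durations of its legs. Spread the whole fleet over
the legs in proportion to these durations. Each leg then carries flow $1/T$,
so this is a state in $\mathcal{S}$. Extend it to a vector $y^\circ$ by
setting $u^\circ_{ijk} = M d^\circ_{ijk}$, with $q^\circ$ and the other
entries of $u^\circ$ zero. The objective at $y^\circ$ is $M/T$ plus a
constant. Fix $M$ so large that this exceeds the objective at $y$.

For $0 < \epsilon < 1$, the point $(1-\epsilon) y + \epsilon y^\circ$ has a
larger value than $y$, and its state lies in $\mathcal{S}$. It satisfies
\eqref{eq:cap}, since concavity and $G_{hl}(0) = 0$ give
$(1-\epsilon) G_{hl}(a_h) \leq G_{hl}((1-\epsilon) a_h)$ for all $(h,l)$.
Every triple other than $t_{ijk}$ is multiplied by $1-\epsilon$ and stays in
its cone. The triple $t_{ijk}$ becomes
$((1-\epsilon) q_{ik},\, \epsilon/T,\, \epsilon M/T)$, which lies in
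$\Cone_{ijk}$ if
\[
\epsilon / T \leq (1-\epsilon) \lambda_{ij} q_{ik} P_{ijk}(M).
\]
If $q_{ik} > 0$, this holds for small $\epsilon$, contradicting the
optimality of $y$.
\end{proof}

The second lemma gives the pickup equation \eqref{eq:pickup}.

\begin{lemma}\label{lem:pickup}
No pair $(i,k)$ is slack at an optimal solution of \CP.
\end{lemma}

\begin{proof}
We exclude three cases, the last two by reduction to the first.

\emph{Case 1: $i$ is an origin and $(i,K_i)$ is slack.}
By \eqref{eq:cap} and \eqref{eq:cone}, a small increase of $q_{iK_i}$ alone
gives another optimal solution with the same $d$ and $u$. This is impossible,
because Lemma~\ref{lem:demand} determines $q_{iK_i}$ from $d$ and $u$.

\emph{Case 2: $i$ is an origin, and its largest slack index is $k < K_i$.}
Then $q_{i,k+1} > G_{i,k+1}(a_i) - G_{ik}(a_i) \geq 0$, so
Lemma~\ref{lem:demand} gives $d_{ij,k+1} > 0$ for each destination $j$. For
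all these $j$ at once, replace
\[
(t_{ijk},\ t_{ij,k+1}) \quad \text{by} \quad
\big( t_{ijk} + \epsilon\, t_{ij,k+1},\ (1-\epsilon)\, t_{ij,k+1} \big),
\qquad 0 < \epsilon < 1 .
\]
The first coordinates do not depend on $j$, so this defines new $q$, $d$, and
$u$. The new triples lie in their cones, since the cones are convex and
$\Cone_{ij,k+1} \subseteq \Cone_{ijk}$. The sum of the two triples is
unchanged. Hence the revenue and the constraints
\eqref{eq:deliver}--\eqref{eq:balance} are preserved, and the only partial
sum in \eqref{eq:cap} that changes is the slack one, which stays within its
bound for small $\epsilon$. The cost does not rise, since
$\phi_{ijk} \leq \phi_{ij,k+1}$. The en-route mass falls by
\[
\Delta = \epsilon \Big( 1 - \frac{\nu_{k+1}}{\nu_k} \Big)
\sum_j d_{ij,k+1} > 0 .
\]
Adding $\Delta$ to $a_i$ restores \eqref{eq:fleet} and strictly increases
every right side of \eqref{eq:cap} in zone $i$. We obtain an optimal solution
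at which $(i,K_i)$ is slack, contrary to Case~1.

\emph{Case 3: $i$ is not an origin, and some $(i,k)$ is slack.}
Then $a_i > 0$, since $q \geq 0$ and $G_{ik}(0) = 0$. The shares of zone $i$
occur in no triple. Set them to zero, and move all the idle mass $a_i$ to an
origin $h$, which exists because $\Trips \neq \varnothing$. We obtain an
optimal solution at which $(h,K_h)$ is slack, again contrary to Case~1.
\end{proof}

The two lemmas complete the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:ext}}

Repeat Appendix~\ref{sec:proof} with $b_i$ as the argument of $G_{ik}$. The
mixture in Lemma~\ref{lem:demand} changes $b_h$ to
$(1-\epsilon) b_h + \epsilon b_h^\circ \geq (1-\epsilon) b_h$, so it still
satisfies \eqref{eq:cap}. Cases~1 and~2 of Lemma~\ref{lem:pickup} apply as
written, because adding $\Delta$ to $a_i$ adds $\Delta$ to $b_i$ and changes
no other $b_h$. This gives the demand equation everywhere, and the pickup
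equation at every origin. In the remaining zones the reset enforces the
pickup equation, and the variables it changes occur in no triple and not in
the objective. \qed

\end{document}
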